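# Improved Approximation Algorithms and Hardness for Min-max Capacitated Path Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a min-max capacitated path cover problem, $k$ identical vehicles leave a depot in a metric space and service at most $Q$ customers per trip. The goal is to minimize the latest completion time, counting both travel and service. When a vehicle may make several trips, we give a deterministic algorithm with ratio $\max\{14/3-2/k,\ 11/3\}$. This improves the ratio $\max\{5-2/k,\ 4\}$ by $1/3$ for every $k$. When each vehicle makes one trip, we lower the ratio from $7+\epsilon$ to $5-2/k$. For both problems we show that no constant ratio below $2$ is possible unless $\mathbf{NP}=\mathbf{P}$, where the earlier bound was $3/2$. For single trips from multiple depots, we raise the corresponding bound from $2$ to $3$.

**Keywords:** approximation algorithm, inapproximability, capacitated vehicle routing, min-max path cover

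## 1 Introduction

When relief supplies are distributed, a plan is judged by the time at which the last recipient is served, and the final return of the vehicles matters little [3]. Xu and Xu [13] modeled this setting by the Min-max Capacitated Path Cover Problem with Multiple Trips (CPCPMT) and its counterpart with Single Trips (CPCPST). This paper improves the upper and lower bounds for both.

An instance is a tuple $\mathcal I=(G,r,J,w,h,k,Q)$. Here $G=(V,E)$ is a complete graph with depot $r$ and customers $J=V\setminus\{r\}$. The travel times $w$ are non-negative and symmetric, and they satisfy the triangle inequality. As in [13], distinct vertices may be at distance zero. Customer $v$ needs service time $h(v)\ge0$.

A solution is a set $\mathcal P$ of $k$ paths from $r$ that together service all customers. Visits to $r$ divide a path into *trips*, and a trip may service at most $Q$ customers. The CPCPMT allows any number of trips per path. The CPCPST allows one, and assumes $kQ\ge|J|$. Writing $w(P)$ and $h(P)$ for the travel and service times of $P$, the objective is to minimize
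$$cost(\mathcal P)=\max_{P\in\mathcal P}\{w(P)+h(P)\}.$$

Let $\mathcal P^*=\{P_1^*,\dots,P_k^*\}$ be an optimum solution, with cost $opt(\mathcal I)$. We may assume that it visits each customer once and that each of its non-empty paths ends at a customer. Define
$$d(v)=w(r,v),\qquad \Delta=\max_{v\in J}\{d(v)+h(v)\},$$
so that $\Delta\le opt(\mathcal I)$. Without loss of generality, all weights are integers, $\Delta>0$, and $k,Q\le|J|$. Our constructions use walks that may pass a customer without servicing it. Such visits can be short-cut at no extra cost.

**Related work.** Xu and Xu [13] obtained ratio $5$ for the CPCPMT and ratio $7+\epsilon$ for the CPCPST. They proved inapproximability bounds of $3/2$ for both problems, and of $2$ for their multiple-depot extensions. Xu, Xu and Li [14] give the first ratio in the sharper form $\max\{5-2/k,4\}$. Later work treats several related min-max cover problems [15], and closed routes for vehicles of different speeds [12]. We know of no bounds for the CPCPMT or the CPCPST better than those of [13, 14].

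The ratio $5$ combines tree doubling, the tour partitioning of Haimovich and Rinnooy Kan [11] and Altinkemer and Gavish [1], and the tour splitting of Frederickson, Hecht and Kim [7]. We use versions of the last two.

The work closest to our CPCPMT algorithm is that of Blauth, Traub and Vygen [2] on min-sum capacitated routing. They route paths from the depot into clusters, attach the other customers by a doubled forest, and match the ends of the paths. Their approach is related to the regret-bounded routing of Friggstad and Swamy [8], and we adopt its outline. We form clusters by deleting long edges, as in [5, 13].

**Our results.** All algorithms are deterministic and run in polynomial time, with $k$ and $Q$ part of the input.

1. For the CPCPMT we achieve the ratio
$$\rho_k=\max\{14/3-2/k,\ 11/3\}.$$
(See Section 4.)
2. For the CPCPST we achieve the ratio $5-2/k$. (See Section 5.)
3. Unless $\mathbf{NP}=\mathbf P$, neither problem has a $(2-\epsilon)$-approximation algorithm, and the CPCPST with multiple depots has no $(3-\epsilon)$-approximation algorithm. (See Sections 2 and 6.)

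The first result rests on a dichotomy for clusters far from the depot. A cluster with more than $Q$ customers is visited by at least two optimum paths, and this lets us save returns to the depot by matching. A cluster with at most $Q$ customers fits into one trip, and this lets us replenish closer to the depot. A single linear program, integral by a theorem of Frank [6], accounts for both savings.

## 2 Inapproximability Results

We reduce from Set Cover. Given a family $\mathcal F$ of non-empty sets with union $U$, it is NP-hard to approximate the minimum size of a cover within any constant factor [4].

**Theorem 1.** *Let $\epsilon>0$. Unless $\mathbf{NP}=\mathbf P$, neither the min-max CPCPMT nor the min-max CPCPST has a polynomial-time $(2-\epsilon)$-approximation algorithm, even when $h\equiv0$.*

*Proof.* For $1\le q\le|\mathcal F|$, build the following graph with edges of length one.

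- There is an *inner site* for each $e\in U$ and each $S\in\mathcal F$. All inner sites are adjacent to $r$.
- For each pair $e\in S\in\mathcal F$ there is an *outer site* $a_{S,e}$, adjacent to $S$ and to $e$.
- There are $q$ further outer sites $b_1,\dots,b_q$, each adjacent to every $S\in\mathcal F$.

Set $Q=|U|+1$. Place one customer at each $e$, $|S|$ customers at each $S$, $Q-1$ customers at each $a_{S,e}$, and one customer at each $b_j$. Let $w$ be the shortest-path distance, and let $k$ be the number of outer sites.

Suppose that $S_1,\dots,S_p$ is a cover with $p\le q$. For each $e$, choose a set $S(e)\ni e$ in this cover. Assign one vehicle to each outer site, to service all customers there. On its way:

- the vehicle of $b_j$, for $j\le p$, services all customers at $S_j$;
- the vehicle of $a_{S(e),e}$ services the customer at $e$;
- the vehicle of $a_{S,e}$, for $S$ outside the cover, services one customer at $S$.

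This is a single-trip solution of cost $2$.

Conversely, consider a solution of cost less than $4$, with multiple trips allowed. Each path expands to a walk from $r$ with at most three edges. Such a walk can be at an outer site only after exactly two edges. There are $k$ outer sites, so each vehicle visits exactly one of them and services all customers there. The vehicle makes one trip and visits at most two inner sites, both adjacent to its outer site.

Let $\mathcal F'$ consist of the sets visited by the vehicles of $b_1,\dots,b_q$. Then $|\mathcal F'|\le2q$. The customer at any $e\in U$ is serviced by the vehicle of some $a_{S,e}$, which then has no capacity left for $S$. The $|S|-1$ vehicles of the other sites $a_{S,e'}$ service at most one customer at $S$ each. Some customer at $S$ must therefore be serviced by the vehicle of a site $b_j$, so $S\in\mathcal F'$. Hence $\mathcal F'$ is a cover.

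When $q$ is the minimum size of a cover, a $(2-\epsilon)$-approximation algorithm returns a solution of cost less than $4$. Trying every $q$ would thus approximate Set Cover within a factor of $2$. □

## 3 Tour Splitting

A *capacitated tour* is a closed walk from $r$ that services each customer exactly once, and services at most $Q$ customers between consecutive visits to $r$. The following procedure is the splitting method of [7], with service times counted twice as in [13]. We include its analysis for completeness.

**Algorithm 1** (Tour Splitting).
Input: a capacitated tour $C$.
Output: a set $\mathcal P$ of $k$ paths.

1. If $k=1$, return $C$ up to its last service. Otherwise, set $L=w(C)+2h(J)$ and $B=(L-2\Delta)/k$.
2. For each customer $v$, let $p(v)$ be the travel time along $C$ until $v$ is serviced, plus twice the service time of all earlier customers, plus $h(v)$.
3. Cut the real line at the points $\Delta+jB$, for $1\le j\le k-1$, into $k$ intervals closed on the right. Group the customers by the interval containing $p(v)$.
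4. Service the first group by following $C$ from its start, and the last group by following $C$ backwards from its end. For every other non-empty group, go from $r$ directly to its first customer and then follow $C$. Each path stops once its group is serviced.

**Lemma 1.** *Algorithm 1 returns a feasible CPCPMT solution of cost at most*
$$\frac{w(C)+2h(J)}{k}+\max\{1-2/k,\,0\}\,\Delta .$$

*Proof.* The customers of each new trip lie in one trip of $C$, so the solution is feasible. The bound is clear for $k=1$.

Let $k\ge2$. Both $p(v)$ and $L-p(v)$ are at least $d(v)+h(v)$ for every $v$, so $B\ge0$. Consider a group whose first and last customers along $C$ are $u$ and $v$. Its path costs at most $p(v)$ if it is the first group, and at most $L-p(u)$ if it is the last. Otherwise it costs at most $d(u)+h(u)+p(v)-p(u)$. Each of these is at most $\Delta+B$, which is the stated bound. □

## 4 Approximation Algorithm for the Min-max CPCPMT

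Given a guess $\lambda\ge opt(\mathcal I)$, we construct a capacitated tour $C$ with $w(C)+2h(J)\le 11k\lambda/3$, and then apply Lemma 1.

### 4.1 Clusters and a Covering Program

Fix $\lambda\ge\Delta$ and put $\tau=2\lambda/3$. A customer $v$ is *far* if $d(v)>\tau$. A *link* is an edge of weight at most $\lambda/3$ between two far customers. The *clusters* are the connected components formed by the far customers and the links. A cluster is *light* if it has at most $Q$ customers, and *heavy* otherwise.

In each light cluster $K$, fix a customer $t_K$ with the largest value of $d$. For $v\in V$, define
$$g(v)=\begin{cases}d(v)-\tau&\text{if $v$ belongs to a light cluster,}\\ 0&\text{otherwise.}\end{cases}$$

Form a digraph on $V\cup\{z\}$, where $z$ is a new vertex, with two kinds of arcs.

- For distinct $u\in V$ and $v\in J$, there is an arc $(u,v)$ unless $u$ and $v$ belong to two different clusters. Its cost is $c(u,v)=2w(u,v)+|g(u)-g(v)|$.
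- If $v=r$ or $v$ belongs to a heavy cluster, there is an arc $(v,z)$ of cost $c(v,z)=\lambda-d(v)\ge0$.

Set $\beta(z)=k$, set $\beta(t_K)=1$ for each light cluster $K$, and set $\beta=0$ elsewhere. With $\delta^-(S)$ denoting the set of arcs entering $S$, consider the linear program
$$\min\Big\{c\cdot x:\ x\ge0,\ \ x(\delta^-(S))\ge\max\{1,\beta(S)\}\ \text{ for all }\ \emptyset\ne S\subseteq J\cup\{z\}\Big\}.\tag{1}$$
It is feasible, since $r$ has an arc to every other vertex.

We use the following theorem of Frank [6]. Let $f$ be a non-negative integer-valued function on the non-empty vertex sets of a digraph that avoid a root $r$. Suppose that
$$f(S)+f(T)\le f(S\cap T)+f(S\cup T)\quad\text{whenever }S\cap T\neq\emptyset .\tag{2}$$
Then the polyhedron $\{x\ge0: x(\delta^-(S))\ge f(S)\text{ for all such }S\}$ is integral.

For a multigraph $H$ on $V$, write $\gamma(H)=\sum_{(u,v)\in E(H)}|g(u)-g(v)|$.

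**Lemma 2.** *In polynomial time one can find a connected multigraph $H$ on $V$, and a family of edge-disjoint paths in $H$ starting at $r$, with the following properties.*

1. *No edge of $H$ joins two different clusters.*
2. *The family consists of one path to $t_K$ for each light cluster $K$, and $k$ further paths, possibly trivial. Each of their ends $e_1,\dots,e_k$ equals $r$ or belongs to a heavy cluster.*
3. *The optimum value of (1) is at least $k\lambda+\Phi$, where*
$$\Phi=2w(H)+\gamma(H)-\sum_{j=1}^k d(e_j).$$

*Proof.* The numbers $\beta(S)$ and $\beta(T)$ lie between $\beta(S\cap T)$ and $\beta(S\cup T)$, and the two pairs have equal sums. Since $y\mapsto\max\{1,y\}$ is convex, $f(S)=\max\{1,\beta(S)\}$ satisfies (2). Thus (1) has integral vertices.

The constraints $x(\delta^-(S))\ge1$ can be separated by minimum cuts from $r$ to each other vertex. The constraints $x(\delta^-(S))\ge\beta(S)$ can be separated by one minimum cut, after joining each $v$ to a new sink with capacity $\beta(v)$. The ellipsoid method [10] therefore finds an optimum vertex $x$ in polynomial time. Every positive coordinate of $x$ occurs in a tight cut constraint, so it is at most $k+|J|$.

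Take $x_a$ copies of each arc $a$. By the constraints, every vertex is reachable from $r$. By the max-flow min-cut theorem, there are arc-disjoint paths from $r$ of which exactly $\beta(v)$ end at $v$, for every $v$.

Delete $z$ and ignore directions to obtain $H$ and the paths, with $e_1,\dots,e_k$ being the vertices that preceded $z$. No arc leaves $z$, so $H$ is connected. The arcs of $H$ cost $2w(H)+\gamma(H)$, and the arcs into $z$ cost at least $\sum_j(\lambda-d(e_j))$. □

Given $H$, list each light cluster $K$ as $v_1=t_K,v_2,\dots,v_{|K|}$ in non-increasing order of $d$, and let $S_j=\{v_1,\dots,v_j\}$. An edge *crosses* $S_j$ if exactly one of its ends lies in $S_j$. The *pocket* of $K$ is the largest $S_j$ crossed by exactly one edge of $H$, if such a set exists. The end of that edge outside the pocket is its *gate*.

### 4.2 The Algorithm

**Algorithm 2** (CPCPMT).
Input: an instance $\mathcal I$ and $\lambda>0$.
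Output: "$\lambda$ is too small", or a set $\mathcal P$ of $k$ paths.

1. If $\lambda<\Delta$, return "$\lambda$ is too small". Otherwise compute $H$ and the paths of Lemma 2.
2. Double the edges of $H$ that lie on none of the paths. Each component formed by these edges meets a path, because $H$ is connected. Insert an Euler tour of the component into one such path. The paths become walks that together visit all of $V$.
3. Partition $e_1,\dots,e_k$ into pairs and singletons, where a pair $\{e_i,e_j\}$ costs $w(e_i,e_j)$ and a singleton $e_j$ costs $d(e_j)$. Use weighted matching to minimize the total cost, denoted by $\mu$.
4. For each pair, follow one of its walks, move to the end of the other, and follow that walk backwards. Close every remaining walk, including the walk to each $t_K$, by an edge from its end to $r$. Concatenate the results into a closed walk $C_0$, which services each customer at its first visit.
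5. Number the customers in the order of service. For each $\theta\in\{1,\dots,Q\}$, *mark* those whose number is congruent to $\theta$ modulo $Q$. Obtain $C_\theta$ from $C_0$ by inserting one round trip to $r$ for each marked customer $v$:

   (a) if $v$ lies in no pocket, insert it at $v$, immediately before $v$ is serviced;

   (b) if $v$ lies in a pocket, insert it at the gate, immediately before the pocket is entered.
6. Let $C$ be a shortest walk among $C_1,\dots,C_Q$, and apply Algorithm 1 to it. Return the result if its cost is at most $\rho_k\lambda$. Otherwise return "$\lambda$ is too small".

We first bound the length of $C$. Let $\hat d(v)=d(v)-g(v)$. Thus $\hat d(v)=\tau$ in light clusters, and $\hat d(v)=d(v)$ elsewhere.

**Lemma 3.** *Step 5 is well defined, each $C_\theta$ with $1\le\theta\le Q$ is a capacitated tour, and*
$$w(C)\le\Phi+\mu+\frac2Q\sum_{v\in J}\hat d(v).$$

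*Proof.* The walks of Step 2 use each path edge once and every other edge of $H$ twice. A path from $r$ to $v$ has length at least $d(v)$, so their total length is at most $2w(H)-\sum_Kd(t_K)-\sum_jd(e_j)$. Step 4 adds $\mu+\sum_Kd(t_K)$. Hence
$$w(C_0)\le2w(H)-\sum_{j=1}^kd(e_j)+\mu.\tag{3}$$

*Feasibility.* Consider the pocket of a light cluster $K$. The only edge of $H$ crossing it lies on the path to $t_K$, and so is traversed once. Of the edges added in Step 4, only $(t_K,r)$ meets the pocket. Thus $C_0$ enters the pocket exactly once, from its gate. It then services the customers of the pocket consecutively and goes directly to $r$. There are at most $Q$ of these customers, so at most one is marked.

If rule (a) were applied to all marked customers, each trip would service at most $Q$ customers. Rule (b) moves a depot visit from inside a pocket back to its entrance. The trip before this visit can only lose customers, and the trip after it services exactly the pocket. So $C_\theta$ is a capacitated tour.

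*Length.* Choose $\theta$ uniformly at random. Each customer is marked with probability $1/Q$. A customer $v$ outside the light clusters therefore adds expected length $2d(v)/Q=2\hat d(v)/Q$.

Now fix a light cluster $K=\{v_1,\dots,v_n\}$, listed as above. Put $d_j=d(v_j)$ for $j\le n$, and $d_{n+1}=\tau$. Let $N_j\ge1$ be the number of edges of $H$ crossing $S_j$, and let $\gamma_K$ be the contribution to $\gamma(H)$ of the edges meeting $K$. An end of such an edge that lies outside $K$ is not far, so it has $g=0$. Since $g(v_i)=\sum_{j=i}^n(d_j-d_{j+1})$, we obtain
$$\gamma_K=\sum_{j=1}^nN_j(d_j-d_{j+1}).$$

Let $m$ be the size of the pocket, with $m=0$ if there is none. Then $N_j\ge2$ for all $j>m$, which gives $\gamma_K\ge2(d_{m+1}-\tau)$.

Every customer of $K$ outside the pocket has $d\le d_{m+1}$. So does the gate, because it is either such a customer or a vertex that is not far. A marked customer of $K$ thus adds length at most $2d_{m+1}$. Since $n\le Q$, the expected length added for $K$ is at most
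$$\frac nQ\,2d_{m+1}\le\frac nQ\,2\tau+2(d_{m+1}-\tau)\le\frac2Q\sum_{v\in K}\hat d(v)+\gamma_K.$$

No edge joins two clusters, so $\sum_K\gamma_K=\gamma(H)$. Adding the expected lengths to (3) proves the lemma. □

### 4.3 Comparison with an Optimum Solution

For Lemmas 4–6, assume $opt(\mathcal I)\le\lambda$. Let $\ell_i$ be the travel time of the last trip of $P_i^*$, and let $D_i$ be the largest value of $d$ on that trip. Both are zero for an empty path, and always $D_i\le\ell_i\le\lambda$.

A trip that visits a far customer and returns to $r$ has length greater than $2\tau>\lambda$. Far customers therefore occur only on last trips. If $P_i^*$ has a far customer, let $f_i$ be the first one, and let $F_i$ be the part of $P_i^*$ from $f_i$ to its end. Then
$$d(f_i)+w(F_i)\le\ell_i,\qquad\text{and so}\qquad w(F_i)\le\ell_i-\tau\le\lambda/3.\tag{4}$$
In particular, all far customers of $P_i^*$ belong to one cluster. Call the index $i$ *light* or *heavy* according to that cluster. Call $i$ *near* if $P_i^*$ has no far customer.

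**Lemma 4.** *If $opt(\mathcal I)\le\lambda$, then*
$$\Phi\le2\sum_{i=1}^kw(P_i^*)+\sum_{i\text{ light}}(\ell_i-\tau)-\sum_{i\text{ heavy}}D_i.$$

*Proof.* We build a feasible solution of (1). Direct every trip of $\mathcal P^*$ forwards, and omit the arcs entering $r$. All these arcs are present in the digraph, since no path meets two clusters. For each heavy $i$, add an arc to $z$ from a customer of its last trip attaining $D_i$. For every other $i$, add a copy of $(r,z)$.

Every vertex is reachable from $r$. Each heavy index supplies a path to $z$ along its last trip, and the copies of $(r,z)$ bring the number of paths to $z$ up to $k$. Each $t_K$ is reached along the last trip of a light index, and different clusters use different indices. All these paths are arc-disjoint, so the constraints of (1) hold.

The terms $2w(u,v)$ cost at most $2\sum_iw(P_i^*)$, and the arcs into $z$ cost $k\lambda-\sum_{i\text{ heavy}}D_i$.

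The terms $|g(u)-g(v)|$ vanish except on the last trips of light indices. On such a trip $g=\max\{d-\tau,0\}$, so $|g(u)-g(v)|\le w(u,v)$. The terms up to $f_i$ sum to $d(f_i)-\tau$, and the later ones sum to at most $w(F_i)$. By (4), their total is at most $\ell_i-\tau$. Part 3 of Lemma 2 completes the proof. □

**Lemma 5.** *If $opt(\mathcal I)\le\lambda$, then $\mu\le\sum_{i\text{ heavy}}(\ell_i-\lambda/3)$.*

*Proof.* We use a standard fact: an even multiset of vertices of a connected subgraph $F$ of $G$ can be paired at cost at most $w(F)$. To see this, order the multiset along an Euler tour of the doubled subgraph, and take the cheaper of the two alternating pairings.

Call $e_1,\dots,e_k$ *terminals*, counted with multiplicity. Terminals at $r$ are singletons of cost zero. Fix a heavy cluster $K$, let $I$ be the set of indices whose paths meet $K$, and put $\kappa=|I|$. Each of these paths services at most $Q$ customers of $K$, so $\kappa\ge2$. As $\tau=2\lambda/3$, it suffices to partition the terminals in $K$ at cost at most
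$$\sum_{i\in I}(\ell_i-\tau)+\kappa\lambda/3.\tag{5}$$

Every customer of $K$ lies on exactly one $F_i$ with $i\in I$. Since $K$ is connected by links, there is a tree $T$ on $I$ in which each edge $ij$ corresponds to a link between $F_i$ and $F_j$.

Suppose that $K$ contains an even number of terminals. Apply the fact to the union of the paths $F_i$ and these $\kappa-1$ links. By (4), the cost is at most (5).

Now suppose that the number is odd. Call $i\in I$ *odd* if $F_i$ contains an odd number of terminals. Let $T'$ be the smallest subtree of $T$ containing all odd indices. Let $a$ be a leaf of $T'$, or its only vertex. By minimality, $a$ is odd. We treat the terminals in three parts.

- Add one copy of $r$ to the terminals on $F_a$, and pair them within $F_a$ together with the edge $(r,f_a)$. The partner of $r$ becomes a singleton. By (4), the cost is at most $\ell_a=(\ell_a-\tau)+2\lambda/3$.
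- The paths indexed by $T'-a$, if there are any, contain an even number of terminals and are connected by at most $\kappa-2$ links. Pair these terminals within the union of those paths and links.
- Each remaining $F_i$ contains an even number of terminals. Pair them within $F_i$.

Each $F_i$ is used once. Since $\kappa\ge2$, at most $\kappa-2$ links are used in every case. By (4), the total is at most (5). □

**Lemma 6.** *If $opt(\mathcal I)\le\lambda$, then Algorithm 2 returns a feasible solution of cost at most $\rho_k\lambda$.*

*Proof.* Step 1 does not reject $\lambda$, since $\Delta\le opt(\mathcal I)$. Substitute Lemmas 4 and 5 into Lemma 3, and collect the terms belonging to each path $P_i^*$.

Lemma 4 contributes $2w(P_i^*)$. A trip other than the last has at most $Q$ customers, and its length is at least $2d(v)\ge 2\hat d(v)$ for each of them. The customers of these trips therefore contribute at most $w(P_i^*)-\ell_i$ to $\frac2Q\sum_v\hat d(v)$.

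The customers of the last trip contribute at most $2D_i$, and at most $2\tau$ if $i$ is light. Together with the remaining terms of Lemmas 4 and 5, this gives at most
$$\begin{aligned}
2D_i&\le\ell_i+\tau&&\text{if $i$ is near, since } D_i\le\min\{\ell_i,\tau\};\\
2\tau+(\ell_i-\tau)&=\ell_i+\tau&&\text{if $i$ is light};\\
2D_i-D_i+(\ell_i-\lambda/3)&\le\ell_i+\tau&&\text{if $i$ is heavy, since } D_i\le\lambda.
\end{aligned}$$

Thus every path contributes at most $3w(P_i^*)+\tau$, and
$$w(C)+2h(J)\le3\sum_{i=1}^k[w(P_i^*)+h(P_i^*)]+k\tau\le\frac{11}3k\lambda .$$
By Lemma 1, Step 6 obtains a feasible solution of cost at most $(11/3+\max\{1-2/k,0\})\lambda=\rho_k\lambda$. □

**Theorem 2.** *The min-max CPCPMT has a deterministic polynomial-time algorithm with performance ratio $\max\{14/3-2/k,\ 11/3\}$.*

*Proof.* Algorithm 2 runs in polynomial time. By Lemmas 1 and 3, any solution it returns is feasible. By Lemma 6, it rejects $\lambda$ only if $\lambda<opt(\mathcal I)$.

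Run a binary search on the integers, starting from $\lambda_-=0$ and $\lambda_+=2|J|\Delta\ge opt(\mathcal I)$. Maintain $\lambda_-<opt(\mathcal I)$, together with a solution of cost at most $\rho_k\lambda_+$. After polynomially many calls we have $\lambda_+=\lambda_-+1$. Since $opt(\mathcal I)$ is an integer, $\lambda_+\le opt(\mathcal I)$. □

## 5 Approximation Algorithm for the Min-max CPCPST

The algorithm of [13] splits a tour by length and repairs the loads afterwards. We instead remove exactly $Q$ consecutive customers at a time and close the gap. The removed part must be short enough for one vehicle, yet long enough to pay for the edge closing the gap. We find it by sliding a window around the tour, a discrete continuity argument familiar from necklace splitting [9].

For a cyclic sequence $C=(v_1,\dots,v_{mQ})$, with indices taken modulo $mQ$, define
$$a_i=w(v_{i-1},v_i)+h(v_i),\qquad W(C)=\sum_{i=1}^{mQ}a_i.$$
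*Window* $i$ is the sequence $(v_i,\dots,v_{i+Q-1})$, and its *span* is $\sigma_i=a_{i+1}+\dots+a_{i+Q-1}$. The path from $r$ through this window costs
$$d(v_i)+h(v_i)+\sigma_i\le\Delta+\sigma_i.\tag{6}$$

**Algorithm 3** (CPCPST).
Input: an instance $\mathcal I$ with $kQ\ge|J|$.
Output: a set $\mathcal P$ of $k$ paths.

1. Add $kQ-|J|$ dummy customers at the location of $r$, with zero service time. Double a minimum spanning tree and short-cut an Euler tour, to obtain a cyclic sequence $C$ of all $kQ$ customers.
2. Set $m=k$. Fix $A=(W(C)-2\Delta)/k$ and $B=A+2\Delta$.
3. While some window of $C$ has span greater than $B$:

   (a) find an index $i$ with $\sigma_i\le B<\sigma_{i+1}$;

   (b) add the path from $r$ through window $i$ to $\mathcal P$;

   (c) delete that window from $C$, and decrease $m$ by one.
4. Divide $C$ into $m$ disjoint windows, and add the path from $r$ through each of them to $\mathcal P$. Short-cut the dummy customers and return $\mathcal P$.

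**Lemma 7.** *Algorithm 3 returns a feasible CPCPST solution of cost at most $\Delta+B$ in polynomial time.*

*Proof.* We show that the loop maintains $m\ge1$ and
$$W(C)\le mA+2\Delta.\tag{7}$$
Initially (7) holds with equality.

Inequality (7) implies $W(C)\le mB$. The spans of $m$ disjoint windows sum to at most $W(C)$, so some window has span at most $B$. If another window has span greater than $B$, then moving around the cycle from the former to the latter gives the index required in Step 3(a). In that case $m\ge2$, because for $m=1$ every span is at most $W(C)\le B$.

Deleting window $i$ removes the $Q+1$ distinct terms $a_i,\dots,a_{i+Q}$ from $W(C)$. Their sum is at least $\sigma_{i+1}>B$. They are replaced by the single term
$$w(v_{i-1},v_{i+Q})+h(v_{i+Q})\le d(v_{i-1})+d(v_{i+Q})+h(v_{i+Q})\le2\Delta .$$
So the new value of $W(C)$ is at most the old value minus $B-2\Delta=A$, and (7) is preserved.

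The loop runs at most $k-1$ times. Altogether the algorithm partitions the customers into $k$ windows, each with $Q$ customers and span at most $B$. The cost bound follows from (6). □

**Theorem 3.** *The min-max CPCPST has a deterministic polynomial-time algorithm with performance ratio $5-2/k$.*

*Proof.* The union of the optimum paths connects $V$, so a minimum spanning tree has weight at most $\sum_iw(P_i^*)$. The dummy customers do not increase this weight. The initial sequence therefore satisfies $W(C)\le2\sum_iw(P_i^*)+h(J)\le2k\cdot opt(\mathcal I)$. By Lemma 7, with this initial value of $W(C)$,
$$cost(\mathcal P)\le\Delta+B=\frac{W(C)}k+\Big(3-\frac2k\Big)\Delta\le\Big(5-\frac2k\Big)opt(\mathcal I).\qquad\square$$

## 6 An Extension for Multiple Depots

In the min-max CPCPST with multiple depots (CPCPST-MD), each path makes one trip and may start at any depot of a given set. The reduction of Section 2 gives a stronger bound for this problem.

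**Theorem 4.** *Let $\epsilon>0$. Unless $\mathbf{NP}=\mathbf P$, the min-max CPCPST-MD has no polynomial-time $(3-\epsilon)$-approximation algorithm, even when $h\equiv0$.*

*Proof.* In the construction of Theorem 1, delete $r$ and place a depot at every inner site. The graph remains connected. A cover with at most $q$ sets now gives a solution of cost $1$, since each vehicle can start at the appropriate neighbor of its outer site.

In a solution of cost less than $3$, every path expands to a walk with at most two edges that starts at an inner site. Such a walk contains at most one outer site. Hence each vehicle again services all customers of exactly one outer site, and visits at most two inner sites, both adjacent to it. It services at most $Q$ customers in total, as it makes a single trip. The argument of Theorem 1 then yields a cover with at most $2q$ sets. A $(3-\epsilon)$-approximation algorithm would therefore approximate Set Cover within a factor of $2$. □

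## 7 Concluding Remarks

Assuming $\mathbf{NP}\ne\mathbf P$, the best achievable constant ratio lies between $2$ and $14/3$ for the CPCPMT, and between $2$ and $5$ for the CPCPST. Both gaps remain open, and we have not improved the known algorithms for multiple depots.

A natural next question is whether the clusters of Section 4 also help with single trips. The difficulty is that when $|J|=kQ$ every vehicle must service exactly $Q$ customers, so a cut in the tour cannot simply be moved to the gate of a pocket.
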